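\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}
\begin{frontmatter}

\title{A short proof of finite-approximate controllability of impulsive evolution systems with compact semigroup and bounded nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider semilinear impulsive evolution systems in Hilbert spaces with a compact semigroup and a bounded nonlinearity that is measurable in time and continuous in the state. Asadzade and Mahmudov showed that such a system is finite-approximately controllable whenever its linear part is approximately controllable. We give a short, self-contained proof of this theorem. First, linear algebra provides one finite-rank operator that solves the linear control problem for a whole compact set of targets. Then one application of Schauder's theorem, to the forcing term, produces the control and the trajectory together. The proof needs no resolvent-like operator, no equicontinuity argument and no limit of regularized solutions. We also reprove the controllability criteria for the linear system and treat a heat equation as an example.
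\end{abstract}

\end{frontmatter}

\section{Introduction}

An infinite-dimensional system with a smoothing effect usually cannot be steered exactly to every state, so weaker notions of controllability are used. Approximate controllability ($A$-controllability) asks that the final state can be brought arbitrarily close to any target. Finite-approximate controllability ($F_A$-controllability) asks, in addition, that finitely many prescribed coordinates of the target be attained exactly. The second notion goes back to Lions and Zuazua \cite{LZ} and to Zuazua \cite{Z}.

A common approach to both notions is to regularize the controllability Gramian $\Gamma$. Bashirov and Mahmudov \cite{BM} characterized $A$-controllability by the resolvent $(\alpha I+\Gamma)^{-1}$. Mahmudov \cite{M18} treated $F_A$-controllability with the resolvent-like operator $(\alpha(I-\pi_D)+\Gamma)^{-1}$, where $\pi_D$ projects onto the prescribed coordinates, and recently studied this operator for abstract linear equations \cite{M26}. For impulsive systems, whose state jumps at given times, $A$-controllability was investigated by Mahmudov \cite{M16} in the linear case and by Asadzade and Mahmudov \cite{AM24} in the semilinear case.

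In 2025, Asadzade and Mahmudov \cite{AM} turned to the $F_A$-controllability of the system
\begin{equation}\label{sys}
\begin{cases}
z'(t)=Az(t)+\Omega u(t)+\mu(t,z(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
z(t_k^+)-z(t_k)=B_kz(t_k)+D_kv_k, & k=1,\dots,p,\\
z(0)=z_0.
\end{cases}
\end{equation}
The state space $H$ and the control space $U$ are Hilbert spaces, $A$ generates a $C_0$-semigroup $S(t)$ on $H$, and $0=t_0<t_1<\dots<t_{p+1}=b$. Further, $\Omega,D_k\in L(U,H)$, $B_k\in L(H)$ and $\mu:[0,b]\times H\to H$. The control consists of $u\in L^2([0,b],U)$ and $v_1,\dots,v_p\in U$.

Their main result \cite[Theorem 4.2]{AM} says that \eqref{sys} is $F_A$-controllable if $S(t)$ is compact for $t>0$, $\mu$ is bounded, and the linear part is $A$-controllable. Here $\mu$ is understood to be measurable in $t$ and continuous in $z$. Their proof uses this condition, and the result is false without it (Remark \ref{rem:hyp}). That proof begins with estimates for the resolvent-like operator. For each $\alpha>0$ it then finds an invariant ball of piecewise continuous trajectories, verifies equicontinuity, and applies an Arzel\`a--Ascoli theorem and Schauder's theorem. Finally, it lets $\alpha\to0$ along the resulting solutions.

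We prove the same theorem by a shorter route, based on two observations. First, the possible effects of the nonlinearity on the final state lie in a compact set that is known before any control is chosen. On this set a single finite-rank operator solves the linear problem, by the identity \eqref{key} below. This removes the resolvent-like operator and the limit in $\alpha$. Second, if the unknown is the forcing term $f=\mu(\cdot,z(\cdot))$, the bound on $\mu$ already gives an invariant ball, and compactness is needed only at each fixed time. This removes the search for an invariant radius, the equicontinuity estimates and the Arzel\`a--Ascoli theorem.

Several ingredients are classical. Freezing the nonlinearity as a forcing term and selecting controls for the resulting affine problems is the approach of Seidman \cite{S} and of Naito and Seidman \cite{NS}, whose work is the closest in method. Fixed points in the forcing term are also standard in existence theory; see Vrabie \cite{V}. Leiva, Merentes and Sanchez \cite{LMS} studied nonlinear perturbations of operators with dense range, using the resolvent of the Gramian. The proof of Lemma \ref{lem:compact} is the usual one for compact semigroups \cite[Chapter 6]{P}. Lemma \ref{lem:R} is a version, linear in the target and uniform on compact sets, of simultaneous approximation and interpolation; see Deutsch \cite{D}. Our contribution is the short proof obtained by combining these ideas. There is also a method of Bashirov and Ghahramanlou \cite{BG} that avoids fixed points, but it does not apply here: it needs controllability on arbitrarily short final intervals and does not give exact coordinates.

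The paper proceeds as follows.

$\bullet$ Section 2 gives the definitions and a compactness lemma.

$\bullet$ Section 3 constructs the finite-rank operator and recovers the linear criteria of \cite{AM}.

$\bullet$ Section 4 proves the main theorem. Its entire proof consists of Lemmas \ref{lem:compact} and \ref{lem:R} and Theorems \ref{thm:exist} and \ref{thm:main}.

$\bullet$ Section 5 applies the theorem to a heat equation.

\section{Preliminaries}

We write $\pi_E$ for the orthogonal projection onto a finite-dimensional subspace $E\subset H$, and we use the Hilbert spaces
\[
W=L^2([0,b],U)\times U^p,\qquad X=L^2([0,b],H)
\]
of controls $w=(u,v_1,\dots,v_p)$ and of forcing terms $f$. The space $PC([0,b],H)$ consists of the functions that are continuous except at $t_1,\dots,t_p$, where they are left continuous and have right limits.

Given $\xi=(x,w,f)\in H\times W\times X$, define $z\in PC([0,b],H)$ recursively by $z(0)=z(t_0^+)=x$ and
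\begin{equation}\label{rec}
\begin{aligned}
z(t)&=S(t-t_k)z(t_k^+)+\int_{t_k}^tS(t-s)\big[\Omega u(s)+f(s)\big]\,ds, && t_k<t\le t_{k+1},\quad 0\le k\le p,\\
z(t_k^+)&=(I+B_k)z(t_k)+D_kv_k, && 1\le k\le p.
\end{aligned}
\end{equation}
Put $Z_t\xi=z(t)$. Each $Z_t:H\times W\times X\to H$ is linear.

\begin{definition}
A function $z\in PC([0,b],H)$ is a \emph{mild solution} of \eqref{sys} with control $w\in W$ if $f=\mu(\cdot,z(\cdot))$ belongs to $X$ and $z(t)=Z_t(z_0,w,f)$ for all $t\in[0,b]$.
\end{definition}

Expanding the recursion gives the product formulas of \cite[Definition 2.1]{AM}, which we shall not need.

\begin{definition}
System \eqref{sys} is \emph{$F_A$-controllable} on $[0,b]$ if, for every finite-dimensional subspace $D\subset H$, all $z_0,h\in H$ and every $\varepsilon>0$, there are a control $w\in W$ and a corresponding mild solution $z$ such that
\[
\|z(b)-h\|<\varepsilon\qquad\text{and}\qquad\pi_Dz(b)=\pi_Dh.
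\]
It is \emph{$A$-controllable} if this holds for $D=\{0\}$.
\end{definition}

As in \cite{AM}, the hypotheses on $\mu$ will not guarantee uniqueness of mild solutions, and none is claimed.

We use Schauder's fixed-point theorem (SFPT) in the following form: a continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact. We also use three textbook facts. Closed bounded convex subsets of a Hilbert space are weakly sequentially compact. Compact linear operators send weakly convergent sequences to norm convergent ones. A norm limit of compact operators is compact.

\begin{lemma}\label{lem:compact}
We have $\sup_{0\le t\le b}\|Z_t\|<\infty$. If $S(t)$ is compact for all $t>0$, then $Z_t$ is compact for all $t\in(0,b]$.
\end{lemma}

\begin{proof}
Let $C=(1+\|\Omega\|)\sup_{0\le t\le b}\|S(t)\|$. By the Cauchy--Schwarz inequality,
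\[
\Big\|\int_a^tS(t-s)\big[\Omega u(s)+f(s)\big]\,ds\Big\|\le C\sqrt{t-a}\,\|\xi\|,\qquad 0\le a\le t\le b.
\]
The first claim follows from \eqref{rec} by induction on $k$. If $t_k<t-\delta<t\le t_{k+1}$, then \eqref{rec} gives
\[
Z_t\xi-S(\delta)Z_{t-\delta}\xi=\int_{t-\delta}^tS(t-s)\big[\Omega u(s)+f(s)\big]\,ds.
\]
Thus $Z_t$ is within $C\sqrt\delta$ of the compact operator $S(\delta)Z_{t-\delta}$ for all small $\delta>0$, and so it is compact.
\end{proof}

Finally, define the control operator $M\in L(W,H)$ and the Gramian $\Gamma\in L(H)$ by
\[
Mw=Z_b(0,w,0),\qquad \Gamma=MM^*.
\]
In \cite{AM}, the operator $MM^*$ is written as $\Gamma^b_{t_p}+\tilde\Gamma^b_{t_p}+\Theta_0^{t_p}+\tilde\Theta_0^{t_p}$.

\section{$F_A$-controllability of the linear system}

By the \emph{linear system} we mean \eqref{sys} with $\mu=0$. Its final state is $Z_b(z_0,0,0)+Mw$, so it is $A$-controllable exactly when $\Ran M$ is dense in $H$. The next lemma is the only result of this section that the main theorem needs.

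\begin{lemma}\label{lem:R}
Suppose that $\Ran M$ is dense in $H$. Let $D\subset H$ be a finite-dimensional subspace, let $K\subset H$ be relatively compact, and let $\varepsilon>0$. Then there is a finite-rank operator $R\in L(H,W)$ such that
\begin{equation}\label{R}
\pi_D(I-MR)=0\qquad\text{and}\qquad\|(I-MR)y\|<\varepsilon\quad\text{for all }y\in K.
\end{equation}
\end{lemma}

\begin{proof}
The subspace $\pi_D(\Ran M)$ is dense in the finite-dimensional space $D$, so it equals $D$. Choosing preimages of a basis of $D$, we obtain a finite-rank $J\in L(H,W)$ with $\pi_DMJ=\pi_D$.

Cover $K$ by finitely many open balls of radius $\eta=\varepsilon/(1+\|MJ\|)$ with centres in $\Ran M$, and let $F\subset\Ran M$ be the span of the centres. Then $\|(I-\pi_F)y\|<\eta$ for $y\in K$. Choosing preimages of a basis of $F$, we obtain a finite-rank $Q\in L(H,W)$ with $MQ=\pi_F$.

Set $R=Q+J(I-\pi_F)$. Then
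\begin{equation}\label{key}
I-MR=(I-MJ)(I-\pi_F).
\end{equation}
Both claims follow, because $\pi_D(I-MJ)=0$ and $\|I-MJ\|\le\varepsilon/\eta$.
\end{proof}

For completeness we also give a short proof of the linear criteria \cite[Theorem 3.1]{AM}; see \cite{M18} for the case without impulses.

\begin{theorem}\label{thm:lin}
Let $D\subset H$ be a finite-dimensional subspace and put $T_\alpha=\alpha(I-\pi_D)+\Gamma$. Each of the following conditions implies all the others.
\begin{enumerate}
\item[(i)] The linear system is $A$-controllable on $[0,b]$.
\item[(ii)] $\langle\Gamma x,x\rangle>0$ for all $x\ne0$.
\item[(iii)] $\alpha(\alpha I+\Gamma)^{-1}\to0$ strongly as $\alpha\to0^+$.
\item[(iv)] $T_\alpha$ is invertible for every $\alpha>0$, and $\alpha T_\alpha^{-1}\to0$ strongly as $\alpha\to0^+$.
\item[(v)] The linear system is $F_A$-controllable on $[0,b]$.
\end{enumerate}
\end{theorem}

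\begin{proof}
Since $\langle\Gamma x,x\rangle=\|M^*x\|^2$ and $\ker M^*=(\Ran M)^\perp$, we have (i)$\Leftrightarrow$(ii). Lemma \ref{lem:R} with $K=\{h-Z_b(z_0,0,0)\}$ gives (i)$\Rightarrow$(v), and the converse is trivial. The implication (iv)$\Rightarrow$(i) follows from
\begin{equation}\label{res}
I-MM^*T_\alpha^{-1}=(I-\pi_D)\,\alpha T_\alpha^{-1}.
\end{equation}

Assume (ii). Then $T_\alpha$ is injective and differs from the invertible operator $\alpha I+\Gamma$ by a finite-rank operator. By the Fredholm alternative it is invertible. In particular, the nonnegative self-adjoint operator $T_1$ satisfies $T_1\ge cI$ for some $c>0$. For $0<\alpha\le1$ we have $T_\alpha\ge\alpha T_1$, and hence $\|\alpha T_\alpha^{-1}\|\le1/c$. Therefore
\[
\alpha T_\alpha^{-1}\Gamma x=\alpha\big[x-\alpha T_\alpha^{-1}(I-\pi_D)x\big]\to0\qquad\text{for all }x\in H.
\]
The range of the injective self-adjoint operator $\Gamma$ is dense, so the uniform bound yields (iv).

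Finally, (iii) is (iv) for $D=\{0\}$, so it too is equivalent to (i).
\end{proof}

\begin{remark}\label{rem:res}
Under these conditions, $\alpha T_\alpha^{-1}\to0$ uniformly on relatively compact sets, because the family is bounded for $0<\alpha\le1$. By \eqref{res}, the operator $R=M^*T_\alpha^{-1}$ then satisfies \eqref{R} for all small $\alpha$. Hence the argument of the next section also shows that the resolvent-like controls of \cite{AM} achieve $F_A$-controllability.
\end{remark}

\section{$F_A$-controllability of the semilinear system}

We use the following assumptions, with the labels they carry in \cite{AM}.

\medskip
$(A_1)$ The operator $S(t)$ is compact for every $t>0$.

$(A_2)$ For each $t$, the map $\mu(t,\cdot)$ is continuous. For each $z$, the map $\mu(\cdot,z)$ is strongly measurable.

$(A_5)$ For some $N>0$, we have $\|\mu(t,z)\|\le N$ on $[0,b]\times H$.

$(A_6)$ As $\alpha\to0^+$, we have $\alpha(\alpha I+\Gamma)^{-1}\to0$ strongly.
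\medskip

The other two assumptions of \cite{AM} add nothing here. The growth condition $(A_3)$ follows from $(A_5)$, and $(A_4)$ is the boundedness of $\Omega$.

Fix $z_0,h\in H$ and put
\[
\mathcal B=\{f\in X:\|f\|_X\le N\sqrt b\},\qquad \sigma(f)=h-Z_b(z_0,0,f).
\]
Thus $\sigma(f)$ is the displacement that the control has to supply when the forcing term is $f$.

\begin{theorem}\label{thm:exist}
Assume $(A_1)$, $(A_2)$ and $(A_5)$, and let $R\in L(H,W)$. Then there is $f\in\mathcal B$ such that
\[
z_f(t)=Z_t\big(z_0,R\sigma(f),f\big)
\]
is a mild solution of \eqref{sys} with the control $R\sigma(f)$.
\end{theorem}

\begin{proof}
It suffices to find a fixed point of the map $Gf=\mu(\cdot,z_f(\cdot))$ in $\mathcal B$. The piecewise continuous function $z_f$ is a pointwise limit of step functions, so $Gf$ is strongly measurable by $(A_2)$. By $(A_5)$, $G$ maps $\mathcal B$ into $\mathcal B$.

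Let $f_n\to f$ weakly in $\mathcal B$. For each $t\in(0,b]$, the map $f\mapsto z_f(t)$ is a continuous affine map followed by $Z_t$, which is compact by Lemma \ref{lem:compact}. Hence $z_{f_n}(t)\to z_f(t)$ in norm. By $(A_2)$, $(A_5)$ and dominated convergence,
\[
\|Gf_n-Gf\|_X^2=\int_0^b\big\|\mu(t,z_{f_n}(t))-\mu(t,z_f(t))\big\|^2\,dt\to0.
\]
This shows that $G$ is continuous. Since $\mathcal B$ is weakly sequentially compact, it also shows that $G(\mathcal B)$ is compact. The SFPT gives the fixed point.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume $(A_1)$, $(A_2)$, $(A_5)$ and $(A_6)$. Then \eqref{sys} is $F_A$-controllable on $[0,b]$.
\end{theorem}

\begin{proof}
Let $D$, $z_0$, $h$ and $\varepsilon$ be given. By $(A_6)$, for every $y\in H$,
\[
MM^*(\alpha I+\Gamma)^{-1}y=y-\alpha(\alpha I+\Gamma)^{-1}y\to y,
\]
so $\Ran M$ is dense. The set $K=\sigma(\mathcal B)$ is relatively compact, because $Z_b$ is compact. Take $R$ from Lemma \ref{lem:R}, and then take $f\in\mathcal B$ and the mild solution $z_f$ from Theorem \ref{thm:exist}. By linearity of $Z_b$,
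\[
h-z_f(b)=h-Z_b(z_0,0,f)-MR\sigma(f)=(I-MR)\sigma(f).
\]
Since $\sigma(f)\in K$, \eqref{R} gives $\|z_f(b)-h\|<\varepsilon$ and $\pi_Dz_f(b)=\pi_Dh$.
\end{proof}

\begin{remark}
The operator $R$ depends on $\mu$ only through $N$. So, for given $D$, $z_0$, $h$ and $\varepsilon$, the control can be taken in one finite-dimensional space $\Ran R$ for all nonlinearities that satisfy $(A_2)$ and $(A_5)$ with the same $N$.
\end{remark}

\begin{remark}\label{rem:hyp}
The statement of \cite[Theorem 4.2]{AM} lists only $(A_1)$ and $(A_3)$--$(A_6)$, but its proof invokes an existence theorem that assumes $(A_2)$. This assumption cannot be dropped. Take $H=U=\mathbb R$, $A=\Omega=0$, $p=1$, $B_1=0$, $D_1=1$ and $z_0=0$. Let $\mu(t,z)=1$ for $z\le0$ and $\mu(t,z)=-1$ for $z>0$. Then $\Gamma=1$, and $(A_1)$ and $(A_3)$--$(A_6)$ hold. On $[0,t_1]$, a mild solution would be absolutely continuous with $(z^2)'=-2|z|\le0$ almost everywhere. It would therefore vanish there, which contradicts $z'=\mu(t,0)=1$. Thus no control admits a mild solution.
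\end{remark}

\begin{remark}
The use of a fixed-point theorem is natural, because Theorem \ref{thm:main} contains Brouwer's theorem. Let $\phi:\mathbb R^n\to\mathbb R^n$ be bounded and continuous. Take $H=U=\mathbb R^n\times\mathbb R^n$, $A=\Omega=B_1=0$, $p=2$, $(t_1,t_2,b)=(1,2,3)$, $z_0=0$, and
\begin{gather*}
\mu(t,(x,y))=\chi_{(1,2)}(t)\,(0,\phi(x)),\qquad (I+B_2)(x,y)=(x-y,0),\\
D_1(x,y)=(x,0),\qquad D_2(x,y)=(0,y).
\end{gather*}
For $v_k=(x_k,y_k)$ we get $Mw=(x_1,y_2)$, so $\Gamma=I$, while $z(b)=(x_1-\phi(x_1),y_2)$. Theorem \ref{thm:main} with $D=H$ and $h=0$ therefore gives a fixed point of $\phi$.
\end{remark}

\section{Application}

Following the example in \cite{AM}, consider the impulsive heat equation
\begin{equation}\label{heat}
\begin{cases}
\partial_tz(t,x)=\partial_x^2z(t,x)+(\Omega u(t))(x)+m(t,z(t,x)), & x\in(0,1),\ t\ne t_k,\\
z(t,0)=z(t,1)=0,\qquad z(0,x)=z_0(x),\\
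z(t_k^+,x)-z(t_k,x)=-z(t_k,x)-v_k(x), & k=1,\dots,p,
\end{cases}
\end{equation}
where $m:[0,b]\times\mathbb R\to\mathbb R$ is bounded and continuous. Let $H=L^2(0,1)$, $e_n(x)=\sqrt2\sin(n\pi x)$ and $\lambda_n=n^2\pi^2$. Let $U$ be the closed span of $\{e_n:n\ge2\}$, and put $\Omega u=2\langle u,e_2\rangle e_1+u$.

The semigroup is given by $S(t)e_n=e^{-\lambda_nt}e_n$, so $(A_1)$ holds. The map $\mu(t,z)=m(t,z(\cdot))$ is bounded. It is continuous on $[0,b]\times H$, by dominated convergence along almost everywhere convergent subsequences. Thus $(A_2)$ and $(A_5)$ hold.

Let $\varphi=\sum_n\varphi_ne_n$ be orthogonal to $\Ran M$. Testing with $v_1=\dots=v_p=0$ and with $u$ supported in $(t_p,b)$ gives $\Omega^*S(\tau)\varphi=0$ for $0<\tau<b-t_p$. In coordinates,
\[
2e^{-\lambda_1\tau}\varphi_1+e^{-\lambda_2\tau}\varphi_2=0,\qquad e^{-\lambda_n\tau}\varphi_n=0\quad(n\ge3).
\]
Since $\lambda_1\ne\lambda_2$, we get $\varphi=0$. Hence $\Ran M$ is dense, and $(A_6)$ holds by Theorem \ref{thm:lin}. By Theorem \ref{thm:main}, system \eqref{heat} is $F_A$-controllable on $[0,b]$.

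\section{Conclusion}

For a compact semigroup and a bounded nonlinearity that is measurable in time and continuous in the state, $A$-controllability of the linear impulsive system implies $F_A$-controllability of the semilinear one. We derived this from the compactness of the state at each positive time, the identity \eqref{key}, and one application of the SFPT. The impulses require no separate analysis: they enter only through the definition and the boundedness of the operators $Z_t$.

\end{document}
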